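\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cl}[2]{\langle #1\rangle_{#2}}
\newcommand{\Rep}{\mathrm{REP}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\bt}{\mathrm{bot}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\fw}[1]{\overrightarrow{#1}}
\newcommand{\bw}[1]{\overleftarrow{#1}}
\newcommand{\lm}[1]{{\vdash_{#1}}}
\newcommand{\rk}[1]{{\dashv_{#1}}}
\newcommand{\pd}{{\diamond}}
\newcommand{\val}[1]{[\![#1]\!]}

\title{On the Role of Complement and Intersection in the Representation Problem for Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
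The Representation Problem asks whether a regular language can be built from finitely many given regular languages, the generators, with a prescribed set of operations. In 1983 Hashiguchi proved it decidable for every subset of union, concatenation and star. The version with union, complement and concatenation is the running example of Neyrand and Pinchinat's work on first-order epistemic planning, where it is left open. We show that it is undecidable, already for one fixed set of generators over two letters. We then settle all 32 subsets of $\{\cup,\cap,\neg,\cdot,*\}$, with the alphabet and the generators as part of the input: the problem is decidable exactly for the subsets of $\{\cup,\cdot,*\}$, $\{\cup,\cap,\neg\}$, $\{\neg,*\}$ and $\{\cap,*\}$. The planning form of the example, in which a single language is repeatedly complemented, united with a generator or multiplied on the right by a generator, is undecidable as well.
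\end{abstract}

\section{Introduction}

Many classical questions on regular languages ask what can be built from given languages with given operations. When one starts from the letters, union, complement and concatenation produce the star-free languages, and membership in this class is decidable by Sch\"utzenberger's theorem \cite{Sch65}. Counting the alternations between these operations gives the dot-depth hierarchy \cite{CB71}, whose levels are shown decidable in a recent preprint \cite{WZ26}. Other choices of operations, applied to finite languages, are surveyed in \cite{KW26}.

When the initial languages are arbitrary regular \emph{generators}, one obtains the Representation Problem. Hashiguchi \cite{Has83} proved it decidable for every subset of union, concatenation and star. In the presence of complement, the closest result we know is due to Place and Zeitoun \cite{PZ23}. They decide membership in the closure under union, complement and concatenation when the generators are the letters together with a finite Boolean algebra of regular languages \emph{closed under quotients}.

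The question for arbitrary generators arises in epistemic planning \cite{BA11}. Neyrand and Pinchinat \cite{NP22} study planning over infinite first-order domains and identify quantifiers in post-conditions as a source of undecidability. Their running example asks whether a target language can be obtained from regular generators by union, complement and concatenation. Concatenation needs a quantifier, so the example is outside their decidable fragment. Their undecidability proof does not apply to it either, since it computes the transitive closure of the configuration graph of a Turing machine. They leave its status open and point to its connection with dot-depth.

In this paper we answer their question and determine the whole decidability frontier of the Representation Problem for the operations $\cup,\cap,\neg,\cdot,*$. With the alphabet and the generators in the input, the problem is undecidable as soon as concatenation is combined with complement or intersection, or star is combined with two of the three Boolean operations. It is decidable in all other cases. To our knowledge, the sixteen undecidable cases and the decidable case $\{\cap,*\}$ are new. In the undecidable cases with complement, the generators can be fixed. For union, complement and concatenation they can moreover be taken over two letters and include both letters, so closure under quotients cannot be dropped from the theorem of Place and Zeitoun. We also prove undecidability for the exact action model of \cite{NP22}, and for every level $k\geq1$ of the analogue of dot-depth over input generators.

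Some ingredients have antecedents. Playing the successor relation of a machine against the identity relation comes from undecidability proofs for regular separability of context-free languages \cite{SW76,Kop16}. In our setting both languages are regular, and the work lies in showing that no expression can compare the two components of a relation. The congruence used for this is that of Sch\"utzenberger's product \cite{Sch65}. Reading a Post correspondence instance along two independent threads is in the spirit of \cite{JS08}.

Section~\ref{sec:problems} defines the problems. Section~\ref{sec:frontier} proves undecidability with complement (Sections~\ref{sec:encoding} and~\ref{sec:complement}), without complement (Section~\ref{sec:positive}) and for plans (Section~\ref{sec:plans}), and then treats the decidable cases (Section~\ref{sec:decidable}). Section~\ref{sec:conclusion} lists the remaining questions.

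\section{Representations and Plans}
\label{sec:problems}

Alphabets are finite, $\varepsilon$ is the empty word, and $\neg X=\Sigma^*\setminus X$. We identify a word with its singleton language. A \emph{cut} of a word $w$ is a factorization $w=ps$, where $p$ or $s$ may be empty.

\subsection{The Representation Problem}

Let $\Omega=\{\cup,\cap,\neg,\cdot,*\}$. For $O\subseteq\Omega$ and a family $\G$ of languages over $\Sigma$, let $\cl{\G}{O}$ be the least family that contains $\G$ and is closed under the operations of $O$.

\begin{definition}[The Representation Problem $\Rep(O)$]\
\begin{itemize}
\item[] {\bf Input:} an alphabet $\Sigma$, and finite automata for a finite family $\G$ of generators and for a target $L$, all over $\Sigma$;
\item[] {\bf Output:} whether $L\in\cl{\G}{O}$.
\end{itemize}
\end{definition}

Each $\Rep(O)$ is recursively enumerable, that is, in $\Sigma^0_1$: enumerate the expressions over $\G$ and compare each with $L$.

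\begin{theorem}[\cite{Has83}]
\label{th:hashiguchi}
$\Rep(O)$ is decidable for every $O\subseteq\{\cup,\cdot,*\}$.
\end{theorem}

\subsection{The Language Planning Problem}

The epistemic model in the example of \cite{NP22} has one world, with domain $\Sigma^*$. Its events update a single unary predicate $C$, and the goal says that $C$ equals the target. This gives the following problem.

\begin{definition}[The Language Planning Problem LPP]\
\begin{itemize}
\item[] {\bf Input:} $\Sigma$, $\G$ and $L$ as above;
\item[] {\bf Output:} whether some finite sequence of events
\[ C:=\neg C,\qquad C:=C\cup K,\qquad C:=C\cdot K\qquad(K\in\G) \]
leads from $C=\emptyset$ to $C=L$.
\end{itemize}
\end{definition}

A plan is an expression in which the right argument of every binary operation is a generator. Thus LPP differs from $\Rep(\{\cup,\neg,\cdot\})$, and we treat both.

\begin{example}
\label{ex:macros}
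If $K$ and $R\cup\{\varepsilon\}$ are generators, each of the following updates takes at most three events:
\[
\begin{array}{lll}
\mathsf{add}(K): & C\mapsto C\cup K, &\\
\mathsf{remove}(K): & C\mapsto\neg(\neg C\cup K) & =C\setminus K,\\
\mathsf{push}(R): & C\mapsto C\,(R\cup\{\varepsilon\}) & =C\cup CR,\\
\mathsf{prune}(R): & C\mapsto\neg((\neg C)(R\cup\{\varepsilon\})) & =C\setminus(\neg C)R.
\end{array}
\]
\end{example}

\section{The Decidability Frontier}
\label{sec:frontier}

Our main result is the following. Its proof is completed at the end of the section.

\begin{theorem}
\label{th:main}
$\Rep(O)$ is decidable if $O$ is contained in one of
\[ \{\cup,\cdot,*\},\qquad\{\cup,\cap,\neg\},\qquad\{\neg,*\},\qquad\{\cap,*\}. \]
For every other $O\subseteq\Omega$, it is $\Sigma^0_1$-complete.
\end{theorem}

\subsection{Generators for a Turing machine}
\label{sec:encoding}

We write configurations on the two tracks of a word. Some generators read the top track, but only in factors that include the left end of the word. Others read the bottom track, but only in factors that include the right end. An expression can then check, for finitely many configurations, on which tracks they occur. We shall see that it cannot compare the tracks for all configurations at once.

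Fix a deterministic Turing machine with a one-way infinite tape for which halting from a given configuration is $\Sigma^0_1$-complete. Configurations are written as usual over an alphabet $\Gamma$, except that every step appends one blank cell. The successor $c'$ of $c$, when it exists, thus has length $|c|+1$.

Let $\Lambda=\Gamma\cup\{\,[\,,\,]\,,\pd\}$ and $\Pi=\Lambda\times\Lambda$. We regard $w\in\Pi^*$ as a pair $(\tp(w),\bt(w))$ of words of equal length. Let $T(w)$ be the set of $c\in\Gamma^*$ such that $[c]$ is a factor of $\tp(w)$, and define $B(w)$ likewise from $\bt(w)$.

\begin{definition}
A \emph{block} is a word of $\Pi^*$ of even length that begins and ends with $(\pd,\pd)$. \emph{Copy blocks} and \emph{step blocks} are the blocks of the respective forms
\[ (\pd^i[c]\pd^j,\ \pd^i[c]\pd^j)\qquad\text{and}\qquad(\pd^{i+1}[c]\pd^j,\ \pd^i[c']\pd^j), \]
where $c$ is a configuration and $c'$ is its successor. We let
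\begin{itemize}
\item $U$ be the set of products of step blocks and blocks $z$ with $T(z)=\emptyset$;
\item $V$ be the set of products of copy blocks and blocks $z$ with $B(z)=\emptyset$;
\item $V_c=\{w\in V\mid c\in B(w)\}$, for a configuration $c$.
\end{itemize}
\end{definition}

These languages are effectively regular, since a step changes a configuration only locally.

\begin{lemma}
\label{lem:run}
$U\cap V_c=\emptyset$. Moreover, if the run $c=c_0,\dots,c_N$ halts at $c_N$, then a word $w\in U\cup V$ is in $V_c$ if and only if
\begin{equation}
\label{eq:test}
c_0\in B(w)\quad\text{and}\quad c_i\in B(w)\Rightarrow c_i\in T(w)\ \text{ for all } i\leq N.
\end{equation}
\end{lemma}
\begin{proof}
A factor $[d]$ of a track, with $d\in\Gamma^*$, lies within one block. Hence $B(w)\subseteq T(w)$ for $w\in V$, while for $w\in U$ every element of $T(w)$ has a successor, which belongs to $B(w)$. A word of $U\cap V_c$ would therefore contain configurations of unbounded length.

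Words of $V_c$ satisfy \eqref{eq:test}. A word of $U$ satisfying \eqref{eq:test} would have $c_N\in T(w)$, although $c_N$ has no successor. So a word of $U\cup V$ satisfying \eqref{eq:test} is in $V_c$.
\end{proof}

Let $A_r=\Pi\times\{r\}$ for a \emph{bit} $r\in\{0,1\}$, and let $A=A_0\cup A_1$. For $w\in\Pi^*$, the words $\fw w$ and $\bw w$ of $A^*$ are obtained by attaching alternating bits to $w$, so that $\fw w$ starts with bit $0$ and $\bw w$ ends with bit $1$. If $w=ps$ has even length, then $\fw w=\fw p\,\bw s$. The alphabet $\Sigma$ consists of $A$, four \emph{left markers} $\lm0,\dots,\lm3$ and four \emph{right markers} $\rk0,\dots,\rk3$.

\begin{definition}
The family $\G_0$ consists of:
\begin{itemize}
\item $\{\varepsilon\}$, $\Sigma$, $\Sigma^*$, $A$, $A^*$, $A_0$, $A_1$ and the singletons of the markers;
\item for $a\in\Lambda$ and $r\in\{0,1\}$, the languages
\[ P_{a,r}=\lm0A^*\{(a,b,r)\mid b\in\Lambda\},\qquad Q_{a,r}=\{(b,a,r)\mid b\in\Lambda\}A^*\rk0, \]
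together with $P_a=P_{a,0}\cup P_{a,1}$ and $Q_a=Q_{a,0}\cup Q_{a,1}$;
\item $M=\{\lm0\fw w\rk0\mid w\in U\cup V\}$.
\end{itemize}
\end{definition}

This family does not depend on $c$. We use two targets, the second one for the case where union is unavailable:
\[ K_c=\{\lm0\fw w\rk0\mid w\in V_c\},\qquad K'_c=H(\neg(\lambda K_c\rho)), \]
where $\lambda=\lm2\lm2\lm1\lm1$, $\rho=\rk1\rk1$ and $H(X)=\neg(\lm3\cdot\neg(X\rk3\Sigma^*))$.

The language $H(X)$ consists of $\lm3X\rk3\Sigma^*$ and of all words that do not start with $\lm3$, including $\varepsilon$. It follows that
\begin{equation}
\label{eq:H}
H(X)H(Y)=H(X\cup Y).
\end{equation}
Also, if $x$ contains no $\rk3$, then $\lm3x\rk3\in H(X)$ if and only if $x\in X$.

\begin{proposition}
\label{prop:halts}
If the machine halts from $c$, then $K_c\in\cl{\G_0}{\{\cup,\neg,*\}}$ and $K'_c\in\cl{\G_0}{\{\neg,\cdot\}}$.
\end{proposition}
\begin{proof}
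Let $d$ be a configuration and write $[d]=a_1\cdots a_n$.

\emph{Boolean operations and star.} Suppose that $X\subseteq\lm0\Sigma^*$ and that $Y$ is a set of letters other than $\lm0$. Then $(X\cup Y)^*$ and $XY^*$ agree on the words $\lm0x$ such that $x$ contains no $\lm0$. Put
\[ X_{1,r}=P_{a_1,r},\qquad X_{j+1,r}=(X_{j,1-r}\cup A_r)^*\cap P_{a_{j+1},r}. \]
Since bits alternate, $\lm0\fw p\in X_{j,r}$ exactly when $\tp(p)$ ends with $a_1\cdots a_j$ and the last bit is $r$. So $(X_{n,0}\cup X_{n,1}\cup A\cup\{\rk0\})^*$ contains $\lm0\fw w\rk0$ exactly when $d\in T(w)$. The mirror construction tests $d\in B(w)$. By Lemma~\ref{lem:run}, $K_c$ is a Boolean combination of $M$ and such tests.

\emph{Complement and concatenation.} For a marker $m$, put
\[ \mathrm{And}_m(X_1,\dots,X_n)=\neg\prod_{j=1}^n\neg\bigl(\Sigma\cdot\neg(m\cdot\neg X_j)\bigr). \]
The $j$-th factor equals $\{\varepsilon\}\cup\Sigma m(\neg X_j)$, so its nonempty words have $m$ as second letter. If $x$ contains no $m$, a factorization of $mmx$ along this product has only one nonempty factor. Hence $mmx\in\mathrm{And}_m(X_1,\dots,X_n)$ if and only if $x\in X_1\cap\dots\cap X_n$.

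Consequently,
\[ Y_d=\mathrm{And}_{\lm1}(P_{a_1}A^{n-1},P_{a_2}A^{n-2},\dots,P_{a_n})\cdot A^*\rk0\rho \]
contains $\lm1\lm1\lm0\fw w\rk0\rho$ exactly when $d\in T(w)$. Its mirror counterpart $Z_d$ contains this same word exactly when $d\in B(w)$. By Lemma~\ref{lem:run},
\[ \lambda K_c\rho=\lambda M\rho\ \cap\ \lm2\lm2Z_{c_0}\ \cap\ \bigcap_{i\leq N}\neg\mathrm{And}_{\lm2}(Z_{c_i},\neg Y_{c_i}). \]
Thus $\neg(\lambda K_c\rho)$ is a finite union of members of $\cl{\G_0}{\{\neg,\cdot\}}$, and \eqref{eq:H} concludes.
\end{proof}

\subsection{The undecidable cases with complement}
\label{sec:complement}

We now prove a strong converse, in which all five operations are allowed.

\begin{proposition}
\label{prop:diverges}
Suppose that the run from $c$ is infinite. Let $X\in\cl{\G_0}{\Omega}$, let $\mu$ be a nonempty word of left markers, and let $\nu$ be a nonempty word of right markers. Then there are $u\in U$ and $v\in V_c$ such that $\mu\fw u\nu\in X$ if and only if $\mu\fw v\nu\in X$.
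\end{proposition}

We first describe what an expression can learn from one track. For $t\in\Lambda^*$ and $k\geq1$, the \emph{window} $\win_k(t)$ is the pair formed by $|t|\bmod k$ and the suffix of $t$ of length $\min(k,|t|)$.

\begin{definition}
A \emph{$k$-monitor} is a map $f$ from $\Lambda^*$ to a finite partial order such that, for $t\in\Lambda^*$ and $a\in\Lambda$, we have $f(t)\leq f(ta)$, and $f(ta)$ is a function of $f(t)$ and $\win_k(ta)$. The \emph{state} after $t$ is $(f(t),\win_k(t))$. A language is \emph{monitored} if, for some monitor, membership of $t$ depends only on the state after $t$.
\end{definition}

The states of a monitor form a deterministic finite automaton. A $k$-monitor is also a $k'$-monitor for every multiple $k'$ of $k$, and a tuple of $k$-monitors is a $k$-monitor for the product order. So finitely many monitored languages have a common monitor, and monitored languages are closed under Boolean operations. They include $\{\varepsilon\}$, $\Lambda^*a$ and $(\Lambda^2)^*$.

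\begin{lemma}
\label{lem:monitor}
If $K$ is monitored and $D\subseteq\mathbb N$ is ultimately periodic, then $K\cdot\{t\in\Lambda^*\mid |t|\in D\}$ is monitored.
\end{lemma}
\begin{proof}
It suffices to treat $K\Lambda$ and $K(\Lambda^m)^*$ for $m\geq1$. Let $f$ be a $k$-monitor for $K$, with $k$ a multiple of $m$. For $K\Lambda$, use the $2k$-monitor $t\mapsto(f(t),f(t^-))$, where $t^-$ is $t$ without its last letter and $\varepsilon^-=\varepsilon$. For $K(\Lambda^m)^*$, use the $k$-monitor $t\mapsto(f(t),R(t))$. Here $R(t)$ is the set of lengths modulo $m$ of the prefixes of $t$ that lie in $K$, and these sets are ordered by inclusion.
\end{proof}

\begin{lemma}
\label{lem:tracks}
Let $X\in\cl{\G_0}{\Omega}$. For each nonempty word $\mu$ of left markers there is a monitored language $K$ such that, for all $p\in\Pi^*$,
\[ \mu\fw p\in X\iff\tp(p)\in K. \]
Symmetrically, for each nonempty word $\nu$ of right markers, $\bw s\nu\in X$ is a monitored property of the reversal of $\bt(s)$.
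\end{lemma}
\begin{proof}
Membership of a word of $A^*$ in a language of $\cl{\G_0}{\Omega}$ depends only on its sequence of bits. Indeed, this holds for the generators and is preserved by the five operations. By regularity, for words with alternating bits and a given first bit, membership is thus an ultimately periodic condition on the length.

We prove the first assertion by induction on an expression for $X$, for all $\mu$ at once. Generators and Boolean operations are immediate. We have $\mu\fw p\in YZ$ exactly when one of the following holds:
\begin{itemize}
\item $\mu=\mu_1\mu_2$ with $\mu_2\neq\varepsilon$, $\mu_1\in Y$ and $\mu_2\fw p\in Z$;
\item $\fw p=\fw q\,y$ with $\mu\fw q\in Y$ and $y\in Z$.
\end{itemize}
The first condition is monitored by induction. In the second, the first bit of $y$ is $|q|\bmod2$. We separate the two parities of $|q|$ and apply Lemma~\ref{lem:monitor}.

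For $Y^*$, consider the factor that contains the last letter of $\mu$. We have $\mu\fw p\in Y^*$ exactly when $\mu=\mu_1\mu_2$ and $\fw p=\fw q\,y$ with $\mu_2\neq\varepsilon$, $\mu_1\in Y^*$, $\mu_2\fw q\in Y$ and $y\in Y^*$. The same argument applies. The second assertion is the mirror image of the first.
\end{proof}

Fix $c,X,\mu,\nu$ as in Proposition~\ref{prop:diverges}, and fix an expression for $X$. Apply Lemma~\ref{lem:tracks} to all its subexpressions, all nonempty suffixes of $\mu$ and all nonempty prefixes of $\nu$. We obtain an even $k$, one $k$-monitor $f$ for all the top-track conditions, and one $k$-monitor for all the bottom-track conditions.

For $w\in\Pi^*$, let $\tau(w)$ be the transformation that $\tp(w)$ induces on the states of the first monitor. Let $\beta(w)$ be the transformation that the reversal of $\bt(w)$ induces on the states of the second. With the appropriate orders of composition, $\tau$ and $\beta$ are morphisms into finite monoids. Put
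\[ \Cut(w)=\{(\tau(p),\beta(s))\mid w=ps\}, \]
and write $w\approx w'$ when $w$ and $w'$ have the same images under $\tau$, $\beta$ and $\Cut$. This is a congruence of finite index, because
\[ \Cut(xy)=\Cut(x)\,(1,\beta(y))\ \cup\ (\tau(x),1)\,\Cut(y). \]

\begin{lemma}
\label{lem:congruence}
If $u,v\in U\cup V$ and $u\approx v$, then $\mu\fw u\nu\in X\iff\mu\fw v\nu\in X$.
\end{lemma}
\begin{proof}
We show by induction that no subexpression distinguishes $\mu'\fw u\nu'$ from $\mu'\fw v\nu'$, where $\mu'$ is any nonempty suffix of $\mu$ and $\nu'$ any nonempty prefix of $\nu$. Among the generators, only $\Sigma^*$ and $M$ contain such words, and they do not distinguish them. Boolean operations are immediate.

Consider a factorization witnessing that $\mu'\fw u\nu'$ is in $YZ$ or in $Y^*$. Suppose that one of its cuts falls in $\fw u$, ends included, at $u=ps$. Then $\mu'\fw p$ and $\bw s\nu'$ are in $Y$ and $Z$ respectively, or both in $Y^*$. These facts depend only on $(\tau(p),\beta(s))$, and $v$ has a cut with the same pair. Otherwise one factor is $\mu''\fw u\nu''$ with $\mu'',\nu''$ nonempty, and all other factors consist of markers. We apply the induction hypothesis to that factor. The roles of $u$ and $v$ are symmetric.
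\end{proof}

It remains to find equivalent words in $U$ and $V_c$. Let $c=c_0,c_1,\dots$ be the run. Choose $N$ with $|c_N|\geq k$, and a multiple $\ell$ of $k$ with $\ell\geq|c_N|+2+2k$. A \emph{tile} is a word of $\Pi^\ell$ that begins and ends with $(\pd,\pd)^k$. A \emph{filler} is a tile $z$ with $T(z)=B(z)=\emptyset$. For $i\leq N$, let $t_i$ be the word of length $\ell$ in $\pd^*[c_i]\pd^k$, and put
\[ x_i=(t_i,\pd^\ell),\qquad y_i=(\pd^\ell,t_i). \]
The tiles $y_i$ and $(t_i,t_{i+1})$ are in $U$. The tiles $x_i$ and $(t_i,t_i)$ are in $V$. Fillers are in both.

\begin{definition}
A word $e$ is \emph{saturated} if it is a product of tiles among which all fillers occur, and $e\approx ee$. For a tile $z$, let
\[ \Cut_e(z)=\{(\tau(ep),\beta(se))\mid z=ps\}. \]
We say that $e$ \emph{absorbs} $z$ if $\tau(ez)=\tau(e)$, $\beta(ze)=\beta(e)$ and $\Cut_e(z)\subseteq\Cut(e)$.
\end{definition}

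\begin{lemma}
\label{lem:absorb}
A saturated word $e$ absorbs each of its own tiles, and it absorbs $x_N$.
\end{lemma}
\begin{proof}
Let $t\in\Lambda^*$, $t'=t\,\tp(e)$ and $\varphi=f(t')$. As $\tau(ee)=\tau(e)$, we have $f(t'\,\tp(e))=\varphi$. By monotonicity, $f$ keeps the value $\varphi$ while this second copy of $\tp(e)$ is read. Call \emph{harmless} the windows reached during that reading. By the definition of a monitor, any letter leading to a harmless window leaves the value $\varphi$ unchanged.

After $t'$, and after each further tile, the window is $(|t|\bmod k,\pd^k)$. So if $z$ is a tile of $e$, reading $\tp(z)$ directly after $t'$ meets only harmless windows and returns to the same state. Since $t$ is arbitrary, $\tau(ez)=\tau(e)$. Symmetrically, $\beta(ze)=\beta(e)$. Write $e=e_1ze_2$, where $e_1$ and $e_2$ are products of tiles of $e$. Then $\tau(ee_1)=\tau(e)$ and $\beta(e_2e)=\beta(e)$, so $\Cut_e(z)\subseteq\Cut(eee)=\Cut(e)$.

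Let $z_1$ and $z_2$ be the two fillers obtained from $x_N$ by replacing one of its brackets by $\pd$. Since $|c_N|\geq k$, no window contains both brackets. Hence for each prefix $p$ of $x_N$ there is $j\in\{1,2\}$, independent of $t$, such that the prefix $p'$ of $z_j$ of the same length leads from $t'$ to the same window as $p$. All windows met along $x_N$ are therefore harmless, and $\tau(ep)=\tau(ep')$. The three tiles have the same bottom track. So $\tau(ex_N)=\tau(e)$, $\beta(x_Ne)=\beta(e)$ and $\Cut_e(x_N)\subseteq\Cut_e(z_1)\cup\Cut_e(z_2)\subseteq\Cut(e)$.
\end{proof}

The next lemma says that a track that is already absorbed can be erased from a copy block or a step block.

\begin{lemma}
\label{lem:erase}
Let $e$ be saturated.
\begin{enumerate}
\item If $i<N$ and $e$ absorbs $y_{i+1}$, then $e\,(t_i,t_{i+1})\,e\approx e\,x_i\,e$.
\item If $i\leq N$ and $e$ absorbs $x_i$, then $e\,(t_i,t_i)\,e\approx e\,y_i\,e$.
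\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, let $z$ be either $(t_i,t_{i+1})$ or $x_i$. Both choices give the same $\tau(z)$. Both give $\beta(ze)=\beta(e)$, since $z$ shares its bottom track with $y_{i+1}$ or with a filler. So $\tau(eze)$ and $\beta(eze)$ do not depend on the choice. In
\[ \Cut(eze)=\Cut(e)\,(1,\beta(e))\ \cup\ \Cut_e(z)\ \cup\ (\tau(ez),1)\,\Cut(e), \]
the first and third sets do not depend on it either. As $\beta(e)$ is idempotent, the first set contains $\Cut_e(d)$ for every absorbed tile $d$.

Consider a cut of $z$. If it lies to the right of the column of the closing brackets, it gives the same pair for both choices of $z$. Otherwise, overwrite with $\pd$ the top track after the cut and the bottom track before it. This preserves the pair of the cut and yields a tile $d$ with $T(d)=\emptyset$. If $B(d)=\emptyset$, then $d$ is a filler. If not, then $z=(t_i,t_{i+1})$ and the cut precedes the opening bracket of $t_{i+1}$, hence also that of $t_i$, so $d=y_{i+1}$. In both cases $d$ is absorbed, and the pair belongs to the first set. Thus $\Cut(eze)$ is the same for both choices.

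The second item is symmetric. The tiles $(t_i,t_i)$ and $y_i$ have the same bottom track, and both satisfy $\tau(ez)=\tau(e)$. Cuts to the left of the opening brackets give the same pair for both. For any other cut, overwriting yields a filler or $x_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diverges}]
Call a word \emph{shared} if it is equivalent to a word of $U$ and to a word of $V$. Shared words form a submonoid, and every word has a positive power $e$ with $e\approx ee$. Such a power of the product of all fillers is saturated and shared, and it absorbs $x_N$ by Lemma~\ref{lem:absorb}.

Suppose that $e$ is saturated and shared. If $e$ absorbs $x_i$, then $ey_ie$ is shared by Lemma~\ref{lem:erase}, because $y_i\in U$ and $(t_i,t_i)\in V$. A power of $ey_ie$ is then saturated and shared, and absorbs $y_i$. If $e$ absorbs $y_{i+1}$, then $ex_ie$ is shared, because $x_i\in V$ and $(t_i,t_{i+1})\in U$. A power of $ex_ie$ is then saturated and shared, and absorbs $x_i$.

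Going through $x_N,y_N,x_{N-1},\dots,y_1,x_0$, we obtain a saturated shared word $e$ that absorbs $x_0$. Take $u_0\in U$ and $v_0\in V$ equivalent to $e$. The words $u=u_0\,y_0\,u_0\in U$ and $v=v_0\,(t_0,t_0)\,v_0\in V_c$ are equivalent by Lemma~\ref{lem:erase}, and Lemma~\ref{lem:congruence} applies.
\end{proof}

\begin{theorem}
\label{th:complement}
Let $O\subseteq\Omega$ contain $\{\neg,\cdot\}$, $\{\cup,\neg,*\}$ or $\{\cap,\neg,*\}$. Then membership of a regular language in the fixed family $\cl{\G_0}{O}$ is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
Take the target $K'_c$ in the first case and $K_c$ in the other two, where all Boolean operations are available. If the machine halts from $c$, apply Proposition~\ref{prop:halts}. Suppose it does not. For $\mu=\lm0$ and $\nu=\rk0$, we have $\mu\fw w\nu\in K_c$ exactly when $w\in V_c$. For $\mu=\lm3\lambda\lm0$ and $\nu=\rk0\rho\rk3$, we have $\mu\fw w\nu\in K'_c$ exactly when $w\notin V_c$. Since $U\cap V_c=\emptyset$, Proposition~\ref{prop:diverges} shows that neither target is in $\cl{\G_0}{\Omega}$.
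\end{proof}

The letters of $A$ are not generators of $\G_0$. For union, complement and concatenation, undecidability persists when all letters are available.

\begin{theorem}
\label{th:binary}
There is a finite family $\mathcal F$ of regular languages over $\{0,1\}$, containing $\{0\}$ and $\{1\}$, such that membership of a regular language in $\cl{\mathcal F}{\{\cup,\neg,\cdot\}}$ is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
Let $O=\{\cup,\neg,\cdot\}$. Number the letters of $\Sigma$ from $0$ to $m-1$, and let the \emph{codeword} $10^j1$, for $j\geq1$, stand for the letter $j\bmod m$. This defines a morphism $\pi:(10^+1)^*\to\Sigma^*$. Put $\mathcal E=\{\{\varepsilon\},\{0\},\{1\}\}$ and $\mathcal F=\mathcal E\cup\{\pi^{-1}(K)\mid K\in\G_0\}$. We show that $L\in\cl{\G_0}{O}$ if and only if $\pi^{-1}(L)\in\cl{\mathcal F}{O}$. The forward implication holds because $\pi^{-1}$ preserves unions and products, and maps complements to complements within $\pi^{-1}(\Sigma^*)$.

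For the converse we use the usual back-and-forth equivalences. For a finite family $\mathcal K$, let $u\equiv^{\mathcal K}_0v$ if $u$ and $v$ belong to the same members of $\mathcal K$. Let $u\equiv^{\mathcal K}_{n+1}v$ if in addition each cut of either word is matched by a cut of the other with $\equiv^{\mathcal K}_n$-equivalent left parts and $\equiv^{\mathcal K}_n$-equivalent right parts. These equivalences have finite index and get finer with $n$. Inductions on $n$ and on expressions show that a language is in $\cl{\mathcal K}{O}$ exactly when it is a union of $\equiv^{\mathcal K}_n$-classes for some $n$.

Suppose $L\notin\cl{\G_0}{O}$ and fix $n$. Star-free languages are aperiodic \cite{Sch65}, so all long enough codewords are $\equiv^{\mathcal E}_n$-equivalent. Choose such a codeword $\kappa(a)$ for each letter $a$, and extend $\kappa$ to a morphism. We claim that, for $j\leq n$,
\[ u\equiv^{\G_0}_{2j}v,\quad x\equiv^{\mathcal E}_jx',\quad y\equiv^{\mathcal E}_jy'\quad\Longrightarrow\quad x\,\kappa(u)\,y\equiv^{\mathcal F}_jx'\,\kappa(v)\,y', \]
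whenever $x,x'$ are proper suffixes and $y,y'$ are proper prefixes of codewords, possibly empty.

For $j=0$, note that $x\kappa(u)y\in\pi^{-1}(K)$ if and only if $x=y=\varepsilon$ and $u\in K$. Membership in the languages of $\mathcal E$ is determined by the classes of $x$ and $y$ and by whether $u=\varepsilon$. For $j>0$, we match each cut as follows and apply the induction hypothesis.
\begin{itemize}
\item A cut in $x$ or $y$ is matched in $x'$ or $y'$. The outer pieces contain no codeword, and on such words $\equiv^{\mathcal E}_{j-1}$ and $\equiv^{\mathcal F}_{j-1}$ coincide.
\item A cut between codewords is matched through the corresponding cut of $u$.
\item For a cut strictly inside $\kappa(a)$, where $u=u_1au_2$, two rounds give $v=v_1a'v_2$ with $u_i\equiv^{\G_0}_{2j-2}v_i$. Here $a'$ is a letter because $\Sigma\in\G_0$. We match the cut of $\kappa(a)$ in $\kappa(a')$.
\end{itemize}
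This proves the claim. There are $u\in L$ and $v\notin L$ with $u\equiv^{\G_0}_{2n}v$, and then $\kappa(u)\equiv^{\mathcal F}_n\kappa(v)$. As $n$ is arbitrary, $\pi^{-1}(L)\notin\cl{\mathcal F}{O}$. We conclude by Theorem~\ref{th:complement}.
\end{proof}

\subsection{The undecidable cases without complement}
\label{sec:positive}

Condition \eqref{eq:test} uses negation, so we need a different reduction. An instance of the \emph{infinite Post Correspondence Problem} is a pair of nonerasing morphisms $g,h:I^*\to J^*$, with $I$ and $J$ disjoint. A \emph{solution} is an infinite word $\xi$ over $I$ with $g(\xi)=h(\xi)$. Having no solution is undecidable \cite{Ruo85}, and in fact $\Sigma^0_1$-complete \cite{Fin15}.

Take two new symbols $\$_g$ and $\$_h$. For $\alpha=i_1\cdots i_n\in I^*$, let
\[ \sigma_g(\alpha)=i_1\,g(i_1)\cdots i_n\,g(i_n)\,\$_g, \]
and define $\sigma_h(\alpha)$ likewise. Symbols of $I\cup\{\$_g,\$_h\}$ belong to \emph{thread} 1, and symbols of $J$ to thread 2. The \emph{rank} of an occurrence of a symbol is the number of earlier symbols of its thread. Two sequences \emph{clash at rank} $i$ if, in some thread, both have a symbol of rank $i$ and these symbols differ.

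\begin{lemma}
\label{lem:pcp}
If there is no solution, there is $n$ such that $\sigma_g(\alpha)$ and $\sigma_h(\alpha')$ clash at a rank below $n$ for all $\alpha,\alpha'$. If there is a solution, then for every $N$ there is $\alpha$ such that $\sigma_g(\alpha)$ and $\sigma_h(\alpha)$ have at least $N$ symbols in each thread and no clash at a rank below $N$.
\end{lemma}
\begin{proof}
Suppose there is no solution. By K\"onig's lemma there is $n_0$ such that, for every $\delta\in I^{n_0}$, neither of $g(\delta),h(\delta)$ is a prefix of the other. If $\alpha$ and $\alpha'$ have a common prefix $\delta\in I^{n_0}$, thread 2 has a clash at a rank below $|g(\delta)|$. Otherwise thread 1 has a clash at a rank below $n_0$. For the second assertion, take the prefix of length $N$ of a solution.
\end{proof}

A \emph{node} $\theta$ consists of a symbol, a parity and a side, left or right. It is written as two letters $\theta^-\theta^+$, and its \emph{middle} is the cut between them. To obtain $\mathrm{right}(\sigma)$ from a sequence $\sigma$, replace each symbol by the right node carrying this symbol and the parity of its rank. To obtain $\mathrm{left}(\sigma)$, use left nodes and list them in reverse order, each still written $\theta^-\theta^+$.

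In this subsection, $\Sigma$ consists of the node letters and two letters $\#$ and $a$. The target is the regular language
\[ L=\{\mathrm{left}(\sigma_g(\alpha))\ \#\ \mathrm{right}(\sigma_h(\alpha'))\mid\alpha,\alpha'\in I^*\}. \]
In its words, ranks increase with the distance from $\#$. The words of $Z=a^+\#a^+$ are called \emph{traps}. Let $Z_j$ be the set of traps whose number of $a$'s is $j$ modulo $6$.

A \emph{span} is a word $\theta^+v\,\theta'^-$, where the nodes $\theta,\theta'$ belong to the same thread and $v$ consists of node letters and $\#$'s. It is \emph{tight} if $v$ has no letter of that thread, and \emph{central} if it contains exactly one $\#$. A \emph{step} is a tight span without $\#$. Its \emph{parity} is that of $\theta'$ if $\theta'$ is a left node, and that of $\theta$ otherwise. Inside a word of $L$, a step of parity $r$ thus joins the middles of two nodes of the same thread and side, of ranks $i$ and $i+1$ with $i\equiv r\pmod2$.

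The family $\G$ consists of $L\cup Z$, $F=(\Sigma\setminus\{\#\})^*$, and
\[
\begin{array}{lcl}
S_0&=&(\{\text{steps of parity }0\}\cup\{aa\})^*,\\
S_1&=&(\{\text{steps of parity }1\}\cup\{aaa\})^*,\\
\mathit{Start}&=&\{\text{tight central spans}\}\cup Z_0,\\
\mathit{Sync}&=&\{\text{central spans with $\theta,\theta'$ of equal parity}\}\cup Z_0\cup Z_1,\\
\mathit{Err}&=&\{\text{spans in $\mathit{Sync}$ where $\theta,\theta'$ carry different symbols}\}\cup Z_1.
\end{array}
\]
In a given word of $L$, we write $\langle t,i,j\rangle$ for the central span from the left node of rank $i$ to the right node of rank $j$ in thread $t$.

\begin{lemma}
\label{lem:nosolution}
If there is no solution, $L$ belongs to $\cl{\G}{\{\cap,\cdot\}}$ and to $\cl{\G}{\{\cup,\cap,*\}}$.
\end{lemma}
\begin{proof}
Let $X_0=\mathit{Start}$ and $X_{j+1}=S_rX_jS_r\cap\mathit{Sync}$, where $r=j\bmod2$. By induction, $X_j$ contains every factor $\langle t,i,i\rangle$ with $i\leq j$ of every word of $L$. Also $X_j\cap a^*\#a^*\subseteq Z_0$, because neither a multiple of $2$ nor a multiple of $3$ is congruent to $1$ modulo $6$. With $n$ as in Lemma~\ref{lem:pcp}, we get
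\[ L=(L\cup Z)\cap F\,(X_n\cap\mathit{Err})\,F. \]
The languages $S_r$ and $F$ are submonoids whose words have no $\#$, while all words of $X_j$, $\mathit{Sync}$ and $L\cup Z$ have exactly one. Hence we also have $X_{j+1}=(X_j\cup S_r)^*\cap\mathit{Sync}$ and $L=(L\cup Z)\cap((X_n\cap\mathit{Err})\cup F)^*$.
\end{proof}

\begin{lemma}
\label{lem:solution}
If there is a solution, every language of $\cl{\G}{\{\cup,\cap,\cdot,*\}}$ that contains $L$ contains a trap.
\end{lemma}
\begin{proof}
We identify expressions with their values and write $|E|$ for the number of occurrences of generators in $E$. Suppose $L\subseteq E$ and let $N=|E|+2$. By Lemma~\ref{lem:pcp}, choose $u\in L$ whose two halves have no clash at a rank below $N$. We turn a proof of $u\in E$ into a proof that a trap is in $E$.

Let $m_0=2$ and $m_1=3$. For a nonempty factor $s$ of $u$ without $\#$, let $d(s)$ be the product of those $m_r$ for which $s\in S_r$, the empty product being $1$.

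\smallskip\noindent\emph{Claim 1. If such a factor $s$ belongs to a subexpression $Y$, then $a^p\in Y$ for all large enough multiples $p$ of $d(s)$.}

We use induction on $Y$. The only relevant generators are $S_0$, $S_1$ and $F$, for which the claim holds. Unions and intersections are immediate. For a product or a star, let $s_1,\dots,s_l$ be the nonempty factors in a factorization witnessing $s\in Y$. Since $S_0$ and $S_1$ are submonoids, the greatest common divisor of the $d(s_i)$ divides $d(s)$. So every large multiple of $d(s)$ is a sum $p_1+\dots+p_l$ in which each $p_i$ is a large multiple of $d(s_i)$. This proves Claim~1.

\smallskip
Let $1\leq n<N$, and let $x$ be a factor of $u$ containing $\#$. For $r\in\{0,1\}$, put $b_r(x)=0$ if $x=\langle t,i,j\rangle$ with $i,j\in\{l,l+1\}$ for some integer $l<n$ of parity $r$, where $l=-1$ is allowed. Put $b_r(x)=1$ otherwise. Let $\gamma_n(x)$ be the residue modulo $6$ that is congruent to $b_r(x)$ modulo $m_r$ for both $r$.

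Extending $x$ by a step of parity $r$ moves one of its ends within a pair of ranks $\{l,l+1\}$ with $l$ of parity $r$. It therefore preserves $b_r$. Consequently:
\begin{itemize}
\item[(i)] if $x'=sx$ or $x'=xs$ is a factor of $u$ with $s\neq\varepsilon$, then $\gamma_n(x')\equiv\gamma_n(x)$ modulo $d(s)$.
\end{itemize}
Directly from the definition:
\begin{itemize}
\item[(ii)] for $x=\langle t,i,j\rangle$ with $i\equiv j\pmod2$, we have $\gamma_n(x)=0$ if $i=j<n$, and $\gamma_n(x)=1$ if $i\neq j$ or $i=j>n$.
\end{itemize}

\noindent\emph{Claim 2. Let $x$ be a factor of $u$ that contains $\#$ and belongs to a subexpression $Y$. For all but at most $|Y|$ values of $n\in\{1,\dots,N-1\}$, we have $a^p\#a^q\in Y$ whenever $p$ and $q$ are large enough and $p+q\equiv\gamma_n(x)\pmod6$.}

We again use induction on $Y$. The generator $L\cup Z$ contains every trap. If $x\in\mathit{Start}$, then $x=\langle t,0,0\rangle$ and $\gamma_n(x)=0$. If $x=\langle t,i,j\rangle\in\mathit{Err}$, then $i\neq j$ or $i=j\geq N$, so $\gamma_n(x)=1$. If $x=\langle t,i,j\rangle\in\mathit{Sync}$, then $\gamma_n(x)\in\{0,1\}$ unless $n=i$. For unions and intersections, the numbers of exceptional values at most add up.

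For a product or a star, write $x=s\,y\,s'$, where $y$ is the factor containing $\#$ in a witnessing factorization. For a product, one of $s,s'$ is absent and the other belongs to the other operand. For a star, both belong to $Y$. Take $n$ that is not exceptional for $y$. If $s\neq\varepsilon$, fix a large $p_0\equiv\gamma_n(sy)-\gamma_n(y)\pmod6$. By (i), $d(s)$ divides $p_0$, so Claim~1 lets us replace $s$ by $a^{p_0}$. If $s'\neq\varepsilon$, replace it likewise by $a^{q_0}$ with $q_0\equiv\gamma_n(x)-\gamma_n(sy)\pmod6$. For an empty $s$ or $s'$, take $p_0=0$ or $q_0=0$ respectively. The induction hypothesis lets us replace $y$ by $a^{p-p_0}\#a^{q-q_0}$. This proves Claim~2.

\smallskip
Apply Claim~2 to $x=u$ and $Y=E$. Since $N-1>|E|$, some $n$ is not exceptional, so $E$ contains a trap.
\end{proof}

As $L$ contains no trap, Lemmas~\ref{lem:nosolution} and~\ref{lem:solution} give the following.

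\begin{theorem}
\label{th:positive}
If $O\subseteq\{\cup,\cap,\cdot,*\}$ contains $\{\cap,\cdot\}$ or $\{\cup,\cap,*\}$, then $\Rep(O)$ is $\Sigma^0_1$-complete.
\end{theorem}

\subsection{LPP is undecidable}
\label{sec:plans}

We keep the instance $g,h$ and its left nodes. The alphabet $\Sigma$ now consists of their letters and of $\vdash,\#_1,\#_2,\#_3$. Let
\[ L_g=\{{\vdash}\ \mathrm{left}(\sigma_g(\alpha))\ \#_1\#_2\#_3\mid\alpha\in I^*\}, \]
and define $L_h$ likewise. The end symbols make these languages disjoint. The target is $L_g$, and the generators are of two kinds.
\begin{itemize}
\item The \emph{masks} are $K(b)={\vdash}\Sigma^*b$ for $b\in\Sigma$, and $K_\bot={\vdash}\Sigma^*\setminus(L_g\cup L_h)$.
\item The \emph{moves} are $R$ and $R\cup\{\varepsilon\}$, for each of the following $R$: the singletons $\{\#_2\}$ and $\{\#_3\}$; for each node $\theta$, the set $\mathit{Step}_\theta$ of steps ending with $\theta^-$; and the set $\mathit{Last}$ of words $\theta^+v\,\#_1$, where $\theta$ is a node and $v$ consists of letters of the other thread.
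\end{itemize}
For $w\in L_g\cup L_h$, let $w_i$ be the prefix ending with $\#_i$, so that $w_3=w$. Let $w[t,i]$ be the prefix ending in the middle of the node of rank $i$ in thread $t$.

\begin{lemma}
\label{lem:plan}
If there is no solution, some plan produces $L_g$. Moreover, $L_g$ is then a Boolean combination of products of generators.
\end{lemma}
\begin{proof}
Take $n\geq1$ as in Lemma~\ref{lem:pcp}. The \emph{profile} of $w\in L_g\cup L_h$ is the pair $(p_1,p_2)$, where $p_t$ lists by increasing rank the nodes of thread $t$ with rank below $n$. There are finitely many profiles. Say that $w$ \emph{matches} a list $\theta_0,\dots,\theta_k$ of nodes of one thread if these are its nodes of ranks $0,\dots,k$ in that thread. Every word matches the empty list. By Lemma~\ref{lem:pcp}, a word of $L_g\cup L_h$ is in $L_g$ exactly when it matches both lists of the profile of some word of $L_g$.

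Such a word matches $\theta_0,\dots,\theta_k$ exactly when it belongs to
\[ K(\theta_k^-)\cdot\mathit{Step}_{\theta_{k-1}}\cdots\mathit{Step}_{\theta_0}\cdot\mathit{Last}\cdot\#_2\cdot\#_3. \]
Since $L_g\cup L_h=K(\#_3)\setminus K_\bot$, the second assertion follows.

For the plan we use the updates of Example~\ref{ex:macros}. Their effect on the prefixes of a word depends only on which of these prefixes are in $C$. Let $\mathsf{test}(\theta_0,\dots,\theta_k)$ be the following sequence:
\begin{enumerate}
\item $\mathsf{add}(K(\theta_k^-))$;
\item for $j=k-1,\dots,0$: $\mathsf{push}(\mathit{Step}_{\theta_j})$, then $\mathsf{remove}(K(\theta_{j+1}^-))$;
\item $\mathsf{push}(\mathit{Last})$, then $\mathsf{remove}(K(\theta_0^-))$;
\item $\mathsf{prune}(\{\#_2\})$, then $\mathsf{remove}(K(\#_1))$.
\end{enumerate}
The test of the empty list does nothing.

Let $w\in L_g\cup L_h$, and suppose that $C$ initially contains no proper prefix of $w_2$. Consecutive nodes of the list differ by their parity. So after round $j$, the proper prefixes of $w_2$ in $C$ are those ending in the middle of an occurrence of $\theta_j$ whose successive left neighbours in the thread are $\theta_{j+1},\dots,\theta_k$. After line 3, the only one that can remain is $w_1$, and it is present exactly when $w$ matches the list. The net effect of the test on the prefixes of $w$ is thus to delete $w_2$ if $w$ does not match the list, and nothing else.

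For each profile $(p_1,p_2)$ of a word of $L_g$, the plan performs
\[ \mathsf{add}(K(\#_2)),\quad\mathsf{test}(p_1),\quad\mathsf{test}(p_2),\quad\mathsf{push}(\{\#_3\}). \]
Afterwards $C\cap(L_g\cup L_h)=L_g$. Each of the updates used preserves $C\subseteq{\vdash}\Sigma^*$, so a final $\mathsf{remove}(K_\bot)$ gives $C=L_g$.
\end{proof}

\begin{lemma}
\label{lem:noplan}
If there is a solution, $L_g$ cannot be obtained from $\emptyset$ and the generators by Boolean operations and right multiplications by generators.
\end{lemma}
\begin{proof}
Let $E$ be such an expression, with fewer than $N$ products. By Lemma~\ref{lem:pcp}, choose $w\in L_g$ and $w'\in L_h$ with the same nodes of ranks $0,\dots,N-1$ in each thread. Call $w_3,w_2,w_1$ and $w[t,i]$ the \emph{special} prefixes of $w$, of respective depths $0,1,2$ and $i+3$, and similarly for $w'$.

A special prefix belongs to no move. It belongs to $K(b)$ exactly when it ends with $b$, and to $K_\bot$ exactly when its depth is not $0$. So corresponding special prefixes of $w$ and $w'$ of depth at most $N$ belong to the same generators.

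Suppose that a special prefix equals $xy$ with $y$ in a generator. If the generator is a mask, then $x=\varepsilon$. If it is a move, then either $y=\varepsilon$, or $(x,xy)$ is one of
\[ (w_2,w_3),\quad(w_1,w_2),\quad(w[t,0],w_1),\quad(w[t,i+1],w[t,i]). \]
In these four cases $x$ is special and one level deeper, and the moves that contain $y$ are determined by the last letter of $y$. Below depth $N$, the same factorizations are therefore available in $w$ and in $w'$.

By induction, an expression with at most $k$ products does not distinguish corresponding special prefixes of depth at most $N-k$. In particular, $E$ contains both of $w,w'$ or neither, so $E\neq L_g$.
\end{proof}

Plans can be enumerated and checked, so the two lemmas settle the planning example of \cite{NP22}.

\begin{theorem}
\label{th:lpp}
LPP is $\Sigma^0_1$-complete.
\end{theorem}

Our constructions need very few alternations. Define a hierarchy over $\G$ in the manner of dot-depth: level $0$ is $\G$, and level $k+1$ consists of the Boolean combinations of finite nonempty products of languages of level $k$.

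\begin{corollary}
For each fixed $k\geq1$, it is undecidable, given regular generators $\G$ and a regular target $L$, whether $L$ belongs to level $k$ over $\G$.
\end{corollary}
\begin{proof}
For $k=1$, use Lemmas~\ref{lem:plan} and~\ref{lem:noplan}. For $k\geq2$, use $\G_0$ and $K_c$. If $[d]=a_1\cdots a_n$, the language $\bigl(\bigcap_jP_{a_j}A^{n-j}\bigr)A^*\rk0$ tests $d\in T(w)$, and its mirror counterpart tests $d\in B(w)$. So $K_c$ is in level $2$ if the machine halts from $c$. Otherwise it is in no level, by Proposition~\ref{prop:diverges}.
\end{proof}

\subsection{$\Rep(\{\cap,*\})$ is decidable}
\label{sec:decidable}

We show that if a target cannot be built with intersection and star, this is already visible on the words of some bounded length.

For $S\subseteq\G$, let $K_S$ be the intersection of the members of $S$, with $K_\emptyset=\Sigma^*$. We consider finite rooted trees whose vertices are labelled by subsets of $\G$. The tree with root label $S$ and immediate subtrees $t_1,\dots,t_n$, where $n\geq0$, has the \emph{value}
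\[ \val{S(t_1,\dots,t_n)}=(K_S\cap\val{t_1}\cap\dots\cap\val{t_n})^*. \]
Values are submonoids of $\Sigma^*$, so $\val{t}\cap\val{t'}=\val{\emptyset(t,t')}$. It follows that
\[ \mathcal C:=\cl{\G}{\{\cap,*\}}\cup\{\Sigma^*\} \]
consists exactly of the languages $K_S\cap\val t$.

Write $s\leq t$ for homeomorphic embedding: either $s$ embeds in an immediate subtree of $t$, or the roots have the same label and the immediate subtrees of $s$ embed in distinct immediate subtrees of $t$. By Kruskal's theorem \cite{Kru60}, this is a well-quasi-order. Thus every infinite sequence of trees has an infinite nondecreasing subsequence, and there is no infinite strictly decreasing chain of downward closed sets of trees.

The value of a tree is contained in the value of each immediate subtree. By induction, $s\leq t$ implies $\val t\subseteq\val s$.

\begin{lemma}
\label{lem:intersections}
For every set $D$ of trees, $W(D):=\bigcap_{t\in D}\val t$ is the value of a tree.
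\end{lemma}
\begin{proof}
Closing $D$ downwards does not change $W(D)$. Suppose the lemma fails, take a minimal downward closed counterexample $D$, and put $W=W(D)$. Then $D\neq\emptyset$. As values are closed under binary intersection, $D$ is not a finite union of proper downward closed subsets. In particular, any $s,t\in D$ have a common upper bound in $D$. Otherwise $D$ would be the union of its trees not above $s$ and its trees not above $t$.

Let $Q$ be the set of nonempty words of the submonoid $W$ that are not products of two nonempty words of $W$. Then $W=Q^*$. Let $R=\{K\in\G\mid Q\subseteq K\}$, and let $D_1$ be the downward closure of the trees of $D$ whose root label is not a subset of $R$. We claim that
\[ W=(K_R\cap W(D_1))^*. \]
The inclusion from left to right follows from $Q\subseteq K_R\cap W(D_1)$. For the other, we show $K_R\cap W(D_1)\subseteq\val t$ by induction on $t\in D$. If the root label $S$ of $t$ is not a subset of $R$, then $t\in D_1$. Otherwise $K_R\subseteq K_S$, and the induction hypothesis applies to the immediate subtrees.

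If $D_1\neq D$, minimality and the claim would make $W$ a value. So $D_1=D$. There are finitely many labels, so for a single label $S\not\subseteq R$, the set $D$ is the downward closure of its trees with root label $S$. Since $D$ is countable and directed, it is the downward closure of a chain $t_1\leq t_2\leq\cdots$ of such trees.

Let $Y_n$ be the intersection of the values of the immediate subtrees of $t_n$. Each immediate subtree of $t_n$ embeds in one of $t_{n+1}$, so $Y_{n+1}\subseteq Y_n$. A word has finitely many factorizations into nonempty words. Hence
\[ W=\bigcap_n(K_S\cap Y_n)^*=\Bigl(K_S\cap\bigcap_nY_n\Bigr)^*=(K_S\cap W(D_2))^*, \]
where $D_2\subseteq D$ is the downward closure of the immediate subtrees of all the $t_n$. Minimality again forces $D_2=D$, so $W=(K_S\cap W)^*$. This gives $Q\subseteq K_S$, that is, $S\subseteq R$, a contradiction.
\end{proof}

\begin{proposition}
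\label{prop:closed}
If, for every $n$, some member of $\mathcal C$ agrees with $L$ on all words of length at most $n$, then $L\in\mathcal C$.
\end{proposition}
\begin{proof}
Write these members as $K_{S_n}\cap\val{t_n}$. Pass to an infinite subsequence on which $S_n$ is a constant $S$ and the trees are nondecreasing. Along it the languages decrease, and they eventually agree with $L$ on each word. So $L=K_S\cap W(D)$, where $D$ is the set of trees of the subsequence. Apply Lemma~\ref{lem:intersections}.
\end{proof}

\begin{theorem}
\label{th:capstar}
$\Rep(\{\cap,*\})$ is decidable.
\end{theorem}
\begin{proof}
Every member of $\cl{\G}{\{\cap,*\}}$ is contained in $K^*$ for some $K\in\G$. So $\Sigma^*$ is a member exactly when $K^*=\Sigma^*$ for some $K\in\G$, which is decidable.

For $L\neq\Sigma^*$ we must decide whether $L\in\mathcal C$. The restrictions of $X\cap Y$ and $X^*$ to words of length at most $n$ depend only on the restrictions of $X$ and $Y$. The finite set of restrictions of members of $\mathcal C$ can thus be computed by saturation. We search in parallel for an expression for $L$ and for an $n$ at which the restriction of $L$ is not in this set. By Proposition~\ref{prop:closed}, exactly one search succeeds.
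\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Subsets of $\{\cup,\cdot,*\}$ are covered by Theorem~\ref{th:hashiguchi}, and $\{\cap,*\}$ by Theorem~\ref{th:capstar}. If $O\subseteq\{\cup,\cap,\neg\}$, then $\cl{\G}{O}$ is finite. It is also finite if $O\subseteq\{\neg,*\}$, since star and complement produce at most 14 languages from any one language \cite{Pel84,BGS11}. In both cases the family can be computed by saturation. This accounts for all the sets declared decidable.

Let $O$ be any other set. If $\neg\in O$, then $O$ contains either concatenation, or star together with $\cup$ or $\cap$. Theorem~\ref{th:complement} applies. If $\neg\notin O$, then $\cap\in O$, and $O$ contains either concatenation, or both $\cup$ and star. Theorem~\ref{th:positive} applies.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined for which subsets of union, intersection, complement, concatenation and star the Representation Problem is decidable. Hashiguchi's three operations form one of exactly four maximal decidable sets. The question of \cite{NP22} is undecidable both for arbitrary expressions (Theorem~\ref{th:binary}) and for plans (Theorem~\ref{th:lpp}). For first-order epistemic planning, this shows that one world and one changing unary predicate suffice for undecidability, even when the only quantified update appends a regular language.

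Several questions remain. In Theorems~\ref{th:positive} and~\ref{th:lpp} the generators depend on the instance, and we do not know whether they can be fixed. Our algorithm for $\{\cap,*\}$ terminates by Kruskal's theorem, and we have no useful bound on its running time. Finally, our reductions say nothing about one-letter alphabets, where concatenation becomes addition of ultimately periodic sets.

\end{document}
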